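\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Proof of the Nearly Optimal Regret Bound for\\ Linear Contextual Bandits with Adversarial Corruptions}
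\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of He, Zhou, Zhang and Gu that the algorithm CW-OFUL has regret $\tilde O(d\sqrt K+dC)$ over $K$ rounds of a $d$-dimensional linear contextual bandit with total corruption $C$. The existing proof separates the rounds according to their regression weights and runs a truncated elliptical potential argument on each group. We replace this part by one scalar inequality, which bounds the regret of a round by a multiple of the increase in the log-determinant during that round. Summing the inequality gives the worst-case bound and the instance-dependent bound together. Combined with a known direct derivation of the confidence ellipsoid, which we write out in full, this yields a proof of about one page whose only cited tool is Ville's inequality. The algorithm, its parameters and the logarithmic factors in the guarantee are all preserved.
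\end{abstract}

\section{Introduction}

In a corrupted linear contextual bandit, an agent repeatedly picks an action from a changing subset of $\RR^d$. The mean reward is linear in the action, but an adversary may alter each reward before it is revealed, subject to a total budget $C$. The agent is judged by its regret over $K$ rounds with respect to the uncorrupted means.

Corruption budgets were introduced for multi-armed bandits by \citet{lykouris}, and \citet{gupta} showed that their cost can be additive. In the linear setting, the regret must be $\Omega(d\sqrt K)$ even without corruption \citep{ls}, and $\Omega(dC)$ with it \citep{bogunovic}. \citet[Theorem 4.2]{he} matched both bounds up to logarithmic factors. Their algorithm, CW-OFUL, is the OFUL algorithm of \citet{ayps} with uncertain actions down-weighted in the regression.

The weights make it easy to bound the bias due to corruption, but they complicate the sum of the exploration bonuses. \citet{he} present this sum as their main technical difficulty, and handle it by treating the rounds of weight one and the remaining rounds separately. This suggests the following question.
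\begin{center}
Can a single argument cover all rounds of CW-OFUL, for all values of its parameters?
\end{center}
We show that it can. Our contributions are the following.
\begin{itemize}
\item We prove a one-round inequality (Lemma \ref{lem:round}) that holds whatever the weight and however large the bonus. It replaces the split by weight, the auxiliary covariance matrices, the truncation of the bonuses and both uses of the elliptical potential lemma.
\item We deduce the theorem of \citet{he}, in its general form and with explicit constants (Corollary \ref{cor:he}). Their instance-dependent rate follows from the same sum.
\item We identify two conditions that the original proof uses but its statement omits, and show by examples that neither can simply be dropped (Remark \ref{rem:conditions}).
\end{itemize}
Table \ref{tab} compares the two proofs. Both rest on optimism, a confidence ellipsoid and a log-determinant. The new step is the passage from these to the regret.

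\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{he} & This paper\\
\midrule
Cited results & self-normalized vector bound, & Ville's inequality\\
 & elliptical potential lemma, & \\
 & monotonicity of matrix inversion & \\
Rounds split by weight & yes & no\\
Auxiliary matrix sequences & two & none\\
Truncation of bonuses & yes & no\\
Potential sums & two & one\\
Instance-dependent bound & separate proof & same sum\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

\noindent\textbf{Bandits with Uncertainty Weighting.}
The weighting of \citet{he} has been extended to general function classes \citep{ye}, generalized linear models \citep{kim} and heavy-tailed noise \citep{tani}. These works analyze other algorithms and need further tools, such as the eluder dimension or online mirror descent. The split by weight also appears in noise-adaptive bandits \citep[Appendix A.3]{jun}. Its most compact version known to us is in work on private bandits \citep[Appendix E.4]{zhou}, which we discuss in Section \ref{sec:existing}.

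\smallskip
\noindent\textbf{Confidence Ellipsoids.}
We claim no novelty for the proof of Lemma \ref{lem:conf}. It uses the prior--posterior ratio martingale \citep{ws,nr}, a form of the method of mixtures. \citet{kirschner} derive the ridge regression ellipsoid in this way; see also \citet{flynn}, and \citet{emmenegger} for weighted likelihoods. The bound $\alpha C$ on the effect of corruption is due to \citet{he}. We obtain it by pairing each corruption with an error vector, much as \citet{ye} and \citet{kim} do.

\smallskip
\noindent\textbf{Potential Arguments.}
Telescoping the log-determinant is classical \citep{dani,ayps}, as is setting aside the rounds with a small gap. The closest relative of Lemma \ref{lem:round} that we know is the elliptical potential count lemma \citep[Exercise 19.3]{ls}, which bounds the number of large bonuses by the growth that each forces on the determinant. We have not found Lemma \ref{lem:round} itself in the literature.

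\smallskip
\noindent\textbf{Notation.}
We write $[K]=\{1,\dots,K\}$ and $\|\xb\|_{\bS}^2=\xb^\top\bS\xb$. The symbol $\tilde O$ suppresses logarithmic factors and the constants $R,L,S$ defined below.

\section{Preliminaries}

\noindent\textbf{Model.}
The model is that of \citet{he}. In round $k\in[K]$ the agent sees a set $\cD_k\subset\RR^d$, picks $\xb_k\in\cD_k$ and observes
\[
r_k=\la\bt^*,\xb_k\ra+\eta_k+c_k .
\]
Here $\eta_k$ is noise. The adversary may choose $c_k$ after seeing $\xb_k$ and $\eta_k$, subject to $\sum_{k=1}^K|c_k|\le C$. Maxima over $\cD_k$ are assumed to be attained. Let $\cF_k=\sigma(\xb_{1:k},\eta_{1:k-1},c_{1:k-1})$.

\begin{assumption}\label{ass}
There are constants $R,L,S>0$ such that $\|\bt^*\|_2\le S$ and, for every $k$, all $\xb\in\cD_k$ satisfy $\|\xb\|_2\le L$ and $\EE[e^{t\eta_k}\mid\cF_k]\le e^{R^2t^2/2}$ for all $t\in\RR$.
\end{assumption}

\noindent\textbf{Regret.}
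Let $\Delta_k=\max_{\xb\in\cD_k}\la\bt^*,\xb-\xb_k\ra$ and $\Reg(K)=\sum_{k=1}^K\Delta_k$. We denote by $B$ any constant that bounds every $\Delta_k$. One can always take $B=2LS$.

\section{Algorithm and Analyses}

CW-OFUL has positive parameters $\lambda,\alpha,\beta$. In round $k$ it computes
\[
\bS_k=\lambda\Ib+\sum_{i<k}w_i\xb_i\xb_i^\top,\qquad
\bt_k=\bS_k^{-1}\sum_{i<k}w_ir_i\xb_i,
\]
and then chooses its action and its weight by
\[
\xb_k\in\operatorname*{argmax}_{\xb\in\cD_k}\Big\{\la\bt_k,\xb\ra+\beta\|\xb\|_{\bS_k^{-1}}\Big\},\qquad
u_k=\|\xb_k\|_{\bS_k^{-1}},\qquad
w_k=\min\{1,\alpha/u_k\}.
\]
We set $w_k=1$ if $u_k=0$. When $C=0$ we allow $\alpha=\infty$ and read $\alpha C$ as $0$. For $\delta\in(0,1)$, put
\[
\ell=\log(1+KL^2/\lambda),\qquad \iota=\ell+\log(1/\delta),\qquad \Gamma_k=\log\det(\bS_k/\lambda).
\]

\subsection{Existing Analyses}\label{sec:existing}

Optimism gives $\Delta_k\le2\beta u_k$, and existing analyses go on to bound a sum of bonuses. They write $u_k=(w_ku_k^2)^{1/2}$ when $w_k=1$, and $u_k=w_ku_k^2/\alpha$ when $w_k<1$. Once a bound on $\sum_kw_ku_k^2$ is available, each group of rounds takes one line \citep{zhou}. For general $\lambda$ and $\alpha$, however, this sum is not $O(d\ell)$: its first term alone can be $\min\{L^2/\lambda,\alpha L/\sqrt\lambda\}$. The elliptical potential lemma controls only the truncated terms $\min\{1,w_ku_k^2\}$. Accordingly, \citet{he} truncate the bonuses, rescale the truncation differently in the two groups, and apply that lemma to an auxiliary matrix sequence for each group.

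\subsection{Our Analysis}

We do not sum the bonuses. We bound from above the \emph{reciprocal} of the increment $\Gamma_{k+1}-\Gamma_k=\log(1+w_ku_k^2)$, using
\begin{equation}\label{eq:two}
\frac1{\log(1+q)}\le1+\frac1q\quad(q>0),\qquad\qquad
\frac1{w_k}=\max\Big\{1,\frac{u_k}\alpha\Big\}\le1+\frac{u_k}\alpha .
\end{equation}
The first inequality is $\log(1+q)\ge q/(1+q)$. It holds for all $q>0$, so nothing needs to be truncated. The second holds in every round, so the weights need no case analysis. The resulting bound decreases in $u_k$, which lets us replace $u_k$ by its lower bound $\Delta_k/(2\beta)$. Both the weight and the bonus are thus eliminated before any sum is taken.

\section{Main Results}

We first state the confidence bound, whose radius is
\[
\beta_0=\sqrt{\lambda S^2+R^2\big(d\ell+2\log(1/\delta)\big)}+\alpha C .
\]

\begin{lemma}\label{lem:conf}
Under Assumption \ref{ass}, with probability at least $1-\delta$ we have $\|\bt_k-\bt^*\|_{\bS_k}\le\beta_0$ for all $k\in[K]$.
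\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, run CW-OFUL with any $\lambda,\alpha>0$ and any $\beta\ge\beta_0$. With probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\sum_{k:\,\Delta_k\ge\varepsilon}\Delta_k\le\Big(B+\frac{2\beta}\alpha+\frac{4\beta^2}\varepsilon\Big)d\ell\qquad\text{for all }\varepsilon>0,
\end{equation}
and
\begin{equation}\label{eq:main}
\Reg(K)\le4\beta\sqrt{dK\ell}+\frac{2\beta d\ell}\alpha+Bd\ell .
\end{equation}
If $B\le2\beta$, the term $Bd\ell$ in \eqref{eq:main} may be replaced by $2\beta\sqrt{dK\ell}$.
\end{theorem}

Substituting the radius used by \citet{he} gives their theorem.

\begin{corollary}[Theorem 4.2 of \citealp{he}]\label{cor:he}
Under Assumption \ref{ass}, let $d\ge2$ and $\beta=R\sqrt{d\iota}+\alpha C+\sqrt\lambda S$, and put
\[
H=dR\sqrt K\,\iota+\alpha C\sqrt{dK}\,\iota+S\sqrt{d\lambda K\ell}
+\frac{Rd^{3/2}\iota^{3/2}}\alpha+\frac{dS\sqrt\lambda\,\iota}\alpha+dC\iota .
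\]
With probability at least $1-\delta$, we have $\Reg(K)\le4H+Bd\ell$, and $\Reg(K)\le6H$ if $B\le2\beta$. For $\alpha=(R\sqrt d+\sqrt\lambda S)/C$ and $\lambda=R^2/S^2$, on the same event and with no condition on $B$,
\[
\Reg(K)\le(\sqrt\iota+2)\big(8Rd\sqrt{K\ell}+2dC\ell\big)+2LSd\ell=\tilde O(d\sqrt K+dC).
\]
\end{corollary}

\begin{remark}\label{rem:conditions}
\citet{he} state their bound as $O(H)$, without the conditions $B\le2\beta$ and $d\ge2$. Their proof uses both. It takes $\Delta_k\le2$ and $\beta\ge1$, which give the first, and it bounds $d\ell+2\log(1/\delta)$ by $d\iota$, which requires the second. Appendix \ref{app:examples} shows that the bound $O(H)$, with an absolute constant, fails if either condition is deleted. Theorem \ref{thm:main} needs neither. For $d=1$, it shows that Corollary \ref{cor:he} holds with $R\sqrt{2\iota}$ in place of $R\sqrt{\iota}$ in $\beta$, at the cost of a factor $\sqrt2$ in the bounds.
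\end{remark}

\begin{remark}
If every nonzero $\Delta_k$ is at least $\Delta>0$, the left side of \eqref{eq:tail} at $\varepsilon=\Delta$ is the whole regret. With the tuning in Corollary \ref{cor:he}, this gives the instance-dependent rate $\tilde O(d^2/\Delta+dC)$, which \citet{he} prove separately.
\end{remark}

\begin{remark}
Only an upper bound on the total corruption is used. Tuning with a guess $\bar C$ therefore gives regret $\tilde O(d\sqrt K+d\bar C)$ whenever the total corruption is at most $\bar C$.
\end{remark}

\section{Conclusion and Future Work}

The regret bound of CW-OFUL follows from one scalar supermartingale and one telescoping sum. The proof uses only three properties of the $\cF_k$-measurable weights: $w_k\le1$ for the noise, $w_ku_k\le\alpha$ for the corruption, and $1/w_k\le1+u_k/\alpha$ for the regret. It therefore also covers other rules, such as $w_k=\alpha/(\alpha+u_k)$. We leave open whether the same step shortens the analyses of nonlinear models.

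\appendix

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:he}}\label{app:main}

We have $\bS_k^{-1/2}\bS_{k+1}\bS_k^{-1/2}=\Ib+\zb\zb^\top$ for a vector $\zb$ with $\|\zb\|_2^2=w_ku_k^2$. Also, every eigenvalue of $\bS_{K+1}$ is at most $\lambda+KL^2$. Hence
\begin{equation}\label{eq:det}
\Gamma_{k+1}-\Gamma_k=\log(1+w_ku_k^2),\qquad 0=\Gamma_1\le\dots\le\Gamma_{K+1}\le d\ell .
\end{equation}

\begin{lemma}\label{lem:round}
If $\|\bt_k-\bt^*\|_{\bS_k}\le\beta$ and $\Delta_k>0$, then
\[
\Delta_k\le\Big(\Delta_k+\frac{2\beta}\alpha+\frac{4\beta^2}{\Delta_k}\Big)(\Gamma_{k+1}-\Gamma_k).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Lemma \ref{lem:conf}. When $\Delta_k\ge\varepsilon$, the first factor in Lemma \ref{lem:round} is at most $B+2\beta/\alpha+4\beta^2/\varepsilon$. Summing over these rounds and using \eqref{eq:det} gives \eqref{eq:tail}. The other rounds cost at most $K\varepsilon$ in total, and $\varepsilon=2\beta\sqrt{d\ell/K}$ gives \eqref{eq:main}. If $B\le2\beta$, then $\Delta_k\ge\varepsilon$ implies $\Delta_k\le4\beta^2/\Delta_k\le4\beta^2/\varepsilon$. So $4\beta^2/\varepsilon$ can take the place of $B$, which proves the last claim.
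\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:he}]
Since $d\ge2$, we have $d\ell+2\log(1/\delta)\le d\iota$. Thus $\beta\ge\beta_0$ and Theorem \ref{thm:main} applies. If $\ell\ge1$, then $\sqrt\ell\le\ell\le\iota$, and expanding $\beta$ gives $\beta\sqrt{dK\ell}+\beta d\ell/\alpha\le H$ term by term. The two bounds in terms of $H$ follow. If $\ell<1$ they are trivial, because $KL^2=\lambda(e^\ell-1)\le2\lambda\ell$ and so $\Reg(K)\le2LSK\le2S\sqrt{2\lambda K\ell}\le3H$.

For the tuned parameters, $\beta\le R(\sqrt d+1)(\sqrt\iota+2)$. Hence $\beta\le2R\sqrt d(\sqrt\iota+2)$ and $\beta/\alpha\le C(\sqrt\iota+2)$. Insert these and $B=2LS$ into \eqref{eq:main}.
\end{proof}

\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem:conf}}

\begin{proof}
Let $y_i=\la\bt^*,\xb_i\ra+\eta_i$ be the uncorrupted rewards of the actions actually played. Let $\bar\bt_k=\bS_k^{-1}\sum_{i<k}w_iy_i\xb_i$, and let $p_k$ be the density of $N(\bar\bt_k,R^2\bS_k^{-1})$. Expanding the square shows that
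\[
p_k(\bt)\propto\exp\Big(-\frac1{2R^2}\Big[\lambda\|\bt\|_2^2+\sum_{i<k}w_i\big(y_i-\la\bt,\xb_i\ra\big)^2\Big]\Big).
\]
Write $s=s(\bt)=\la\bt-\bt^*,\xb_k\ra$. Then $p_{k+1}$ is the normalization of $p_k\,e^{-w_k(\eta_k-s)^2/(2R^2)}$. Evaluating at $\bt^*$, where $s=0$, gives
\[
\frac{p_k(\bt^*)}{p_{k+1}(\bt^*)}=\int p_k(\bt)\exp\Big(\frac{w_k(2\eta_ks-s^2)}{2R^2}\Big)\,\mathrm d\bt .
\]
For fixed $\bt$, the quantities $p_k(\bt)$, $w_k$ and $s$ are $\cF_k$-measurable. By Assumption \ref{ass}, the exponential has conditional mean at most $e^{(w_k^2-w_k)s^2/(2R^2)}\le1$. By Tonelli's theorem, $M_k=p_1(\bt^*)/p_k(\bt^*)$ is therefore a positive $(\cF_k)$-supermartingale with $M_1=1$. Ville's inequality (Lemma \ref{lem:ville}) and the formula for the Gaussian density show that, with probability at least $1-\delta$, for all $k\in[K]$,
\begin{equation}\label{eq:clean}
\|\bar\bt_k-\bt^*\|_{\bS_k}^2-\lambda\|\bt^*\|_2^2-R^2\Gamma_k=2R^2\log M_k\le2R^2\log(1/\delta).
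\end{equation}
Next, $\vb=\bt_k-\bar\bt_k$ satisfies $\bS_k\vb=\sum_{i<k}w_ic_i\xb_i$. By Cauchy--Schwarz, $w_iu_i\le\alpha$ and $\bS_i\preceq\bS_k$,
\[
\|\vb\|_{\bS_k}^2=\sum_{i<k}w_ic_i\la\vb,\xb_i\ra\le\sum_{i<k}|c_i|\,w_iu_i\,\|\vb\|_{\bS_i}\le\alpha C\|\vb\|_{\bS_k}.
\]
So $\|\vb\|_{\bS_k}\le\alpha C$. The lemma follows from \eqref{eq:clean}, $\Gamma_k\le d\ell$ and the triangle inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}

\begin{proof}
For every $\xb\in\cD_k$, Cauchy--Schwarz and the choice of $\xb_k$ give
\[
\la\bt^*,\xb\ra\le\la\bt_k,\xb\ra+\beta\|\xb\|_{\bS_k^{-1}}\le\la\bt_k,\xb_k\ra+\beta u_k\le\la\bt^*,\xb_k\ra+2\beta u_k .
\]
Thus $u_k\ge\Delta_k/(2\beta)>0$. By \eqref{eq:det} and \eqref{eq:two},
\[
\frac1{\Gamma_{k+1}-\Gamma_k}\le1+\frac1{w_ku_k^2}\le1+\frac1{\alpha u_k}+\frac1{u_k^2}\le1+\frac{2\beta}{\alpha\Delta_k}+\frac{4\beta^2}{\Delta_k^2}.
\]
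Multiply by $\Delta_k(\Gamma_{k+1}-\Gamma_k)$.
\end{proof}

\section{Examples for Remark \ref{rem:conditions}}\label{app:examples}

These examples are not used in the proofs. In both, $C=0$, $L=S=\alpha=1$, and $\beta$ is given by the formula in Corollary \ref{cor:he}.

\smallskip
\noindent\textbf{The condition $B\le2\beta$.}
Take $d=2$, $K=1$, $\delta=1/2$, $R=\sqrt\lambda$ and no noise. Let $\cD_1=\{\mathbf 0,\mathbf e_1\}$ and $\bt^*=-\mathbf e_1$. The algorithm plays $\mathbf e_1$ and has regret $1$, whereas $H\to0$ as $\lambda\to0$.

\smallskip
\noindent\textbf{The condition $d\ge2$.}
Take $d=R=\lambda=\theta^*=1$, $\cD_k=\{0,1\}$, independent standard Gaussian noise and $\delta=K^{-4}$. Then every weight is $1$, $\Delta_k\le1\le\beta$, and $\beta^2=(5+o(1))\log K$. Action $0$ has optimistic value $0$ and leaves the estimate unchanged. So once the optimistic value of action $1$ is negative, that action is never played again.

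Action $1$ is played in round $1$. Almost surely, it is then either abandoned or played in round $2$, after which its optimistic value is $(2+\eta_1+\eta_2)/3+\beta/\sqrt3$. Hence $\Reg(K)\ge K-2$ almost surely on the event $\{\eta_1+\eta_2<-2-\sqrt3\beta\}$. This event has probability $e^{-(3/4+o(1))\beta^2}=K^{-15/4+o(1)}$, which exceeds $\delta$ for large $K$. On the other hand, $H=O(\sqrt K\log K)$.

\section{Auxiliary Lemma}

\begin{lemma}[\citealp{ville}]\label{lem:ville}
If $(M_k)_{k\in[K]}$ is a nonnegative supermartingale with $M_1=1$, then $\Pr(\max_kM_k\ge1/\delta)\le\delta$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first $k$ with $M_k\ge1/\delta$, or $K$ if there is none. Optional stopping gives $\EE M_\tau\le1$, and Markov's inequality finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{ayps}
\textsc{Abbasi-Yadkori, Y.}, \textsc{P\'al, D.} and \textsc{Szepesv\'ari, C.} (2011).
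Improved algorithms for linear stochastic bandits.
In \textit{Advances in Neural Information Processing Systems}.

\bibitem[Bogunovic et~al.(2021)]{bogunovic}
\textsc{Bogunovic, I.}, \textsc{Losalka, A.}, \textsc{Krause, A.} and \textsc{Scarlett, J.} (2021).
Stochastic linear bandits robust to adversarial attacks.
In \textit{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Dani et~al.(2008)]{dani}
\textsc{Dani, V.}, \textsc{Hayes, T.~P.} and \textsc{Kakade, S.~M.} (2008).
Stochastic linear optimization under bandit feedback.
In \textit{Conference on Learning Theory}.

\bibitem[Emmenegger et~al.(2023)]{emmenegger}
\textsc{Emmenegger, N.}, \textsc{Mutn\'y, M.} and \textsc{Krause, A.} (2023).
Likelihood ratio confidence sets for sequential decision making.
arXiv:2311.04402.

\bibitem[Flynn et~al.(2023)]{flynn}
\textsc{Flynn, H.}, \textsc{Reeb, D.}, \textsc{Kandemir, M.} and \textsc{Peters, J.} (2023).
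Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures.
arXiv:2309.14298.

\bibitem[Gupta et~al.(2019)]{gupta}
\textsc{Gupta, A.}, \textsc{Koren, T.} and \textsc{Talwar, K.} (2019).
Better algorithms for stochastic bandits with adversarial corruptions.
In \textit{Conference on Learning Theory}.

\bibitem[He et~al.(2022)]{he}
\textsc{He, J.}, \textsc{Zhou, D.}, \textsc{Zhang, T.} and \textsc{Gu, Q.} (2022).
Nearly optimal algorithms for linear contextual bandits with adversarial corruptions.
In \textit{Advances in Neural Information Processing Systems}. arXiv:2205.06811.

\bibitem[Jun and Kim(2024)]{jun}
\textsc{Jun, K.-S.} and \textsc{Kim, J.} (2024).
Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization.
arXiv:2402.07341.

\bibitem[Kim et~al.(2026)]{kim}
\textsc{Kim, S.}, \textsc{Lee, J.} and \textsc{Yun, S.-Y.} (2026).
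A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions.
arXiv:2602.10971.

\bibitem[Kirschner et~al.(2025)]{kirschner}
\textsc{Kirschner, J.}, \textsc{Krause, A.}, \textsc{Meziu, M.} and \textsc{Mutn\'y, M.} (2025).
Confidence estimation via sequential likelihood mixing.
arXiv:2502.14689.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
\textsc{Lattimore, T.} and \textsc{Szepesv\'ari, C.} (2020).
\textit{Bandit Algorithms}. Cambridge University Press.

\bibitem[Lykouris et~al.(2018)]{lykouris}
\textsc{Lykouris, T.}, \textsc{Mirrokni, V.} and \textsc{Paes~Leme, R.} (2018).
Stochastic bandits robust to adversarial corruptions.
In \textit{ACM Symposium on Theory of Computing}.

\bibitem[Neiswanger and Ramdas(2021)]{nr}
\textsc{Neiswanger, W.} and \textsc{Ramdas, A.} (2021).
Uncertainty quantification using martingales for misspecified Gaussian processes.
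In \textit{Algorithmic Learning Theory}. arXiv:2006.07368.

\bibitem[Tani and Futami(2026)]{tani}
\textsc{Tani, N.} and \textsc{Futami, F.} (2026).
Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise.
arXiv:2603.15596.

\bibitem[Ville(1939)]{ville}
\textsc{Ville, J.} (1939).
\textit{\'Etude critique de la notion de collectif}. Gauthier-Villars.

\bibitem[Waudby-Smith and Ramdas(2020)]{ws}
\textsc{Waudby-Smith, I.} and \textsc{Ramdas, A.} (2020).
Confidence sequences for sampling without replacement.
In \textit{Advances in Neural Information Processing Systems}.

\bibitem[Ye et~al.(2023)]{ye}
\textsc{Ye, C.}, \textsc{Xiong, W.}, \textsc{Gu, Q.} and \textsc{Zhang, T.} (2023).
Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes.
In \textit{International Conference on Machine Learning}. arXiv:2212.05949.

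\bibitem[Zhou(2026)]{zhou}
\textsc{Zhou, X.} (2026).
A simple weighted regression for private linear contextual bandits.
arXiv:2612.04644.

\end{thebibliography}
\end{document}
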